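\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathbf X}
\newcommand{\W}{\mathbf W}
\renewcommand{\H}{\mathbf H}
\newcommand{\E}{\mathbf E}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}

\title{Archetypes of overlapping windows:\\ a sharp noise threshold for Non-negative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sliding Mask Method of De Castro and Mencarelli forecasts nonnegative time series by factorizing the matrix of their overlapping windows. Its guarantees go through the recovery of $K$ archetypes. We determine how much noise this recovery can tolerate when each series is a constant plus $d$ sinusoids. Let $\nu$ be the smaller of the number of windows and the window length, counted in strides. The threshold is the distance $\mu$ from $(1,\dots,1)$ to the convex hull of the first $\nu$ points of the orbit of the frequencies on the torus.

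Suppose that $\nu>\max\{K,2d\}$ and that the frequencies do not all come from one $K\times K$ permutation matrix. Then every exact factorization has a competitor, with distant archetypes, that fits the data within $O(\mu)$. For $K\ge\max\{4,2d+1\}$ we construct series whose archetypes withstand noise of order $\mu$. One always has $\mu=O(\nu^{-2/(d+1)})$, so longer data in longer windows tolerate less noise. For badly approximable frequencies, as many windows as strides per window, and a bounded number of series and stride, the best constant in the squared Frobenius error bound, over noise of norm up to a small multiple of $\sqrt\nu$, has order $\nu^{4/d}$. In our examples the forecasts remain uniformly stable.
\end{abstract}

\section{Introduction}

This article studies the archetypes of $N\ge1$ nonnegative time series. The Sliding Mask Method (SMM) of De Castro and Mencarelli \cite{DM} cuts the series into windows and writes each window as a convex combination of $K$ nonnegative vectors. Their theory treats the matrix of windows as an arbitrary matrix with a missing corner. However, its rows overlap. We show that the overlap limits what can be recovered, and we compute the limit. The construction has three ingredients.

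\begin{itemize}
\item \textbf{Blocks.} Given a stride $P$, let $m_i(t)\in\mathbb R^P$ be the $t$-th block of $P$ consecutive values of series $i$. We take $m_i$ to be defined on $\mathbb Z$, although only finitely many blocks are used.
\item \textbf{Windows.} Each series gives $L\ge2$ windows of $W\ge2$ blocks. The window matrix $\X_0$ has rows
\[
\big(m_i(t),\dots,m_i(t+W-1)\big),\qquad 1\le i\le N,\quad 1\le t\le L .
\]
We put $\nu:=\min\{L,W\}$.
\item \textbf{Mask.} The last $F\le P$ entries of the last window of each series are to be forecast. The operator $\T$ sets them to zero and keeps all other entries.
\end{itemize}

\begin{definition}[Admissible pairs and mNMF]
A pair $(\W,\H)$ of inner dimension $K$ is \emph{admissible} if $\W\ge0$, $\H\ge0$ and $\W\one=\one$. The rows of $\H$ are the \emph{archetypes}. Given an observation $\X$, the estimator mNMF of \cite{DM} minimizes $\|\T(\W\H)-\X\|_F$ over admissible pairs.
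\end{definition}

\begin{definition}[Noise tolerance]
Let $\dist(\H,\H'):=\min_\Pi\|\H-\Pi\H'\|_{\max}$, the minimum being over permutation matrices. The \emph{tolerance} at accuracy $\delta$ of an admissible factorization $\X_0=\W_0\H_0$ is
\[
\tau_\delta:=\inf\big\{\|\T(\W\H-\X_0)\|_{\max}:\ (\W,\H)\text{ admissible},\ \dist(\H,\H_0)\ge\delta\big\}.
\]
\end{definition}

\begin{definition}[Sinusoidal family]
Let $0<\theta_1<\dots<\theta_d<\pi$. A \emph{sinusoidal family} with frequencies $\theta$ has the form
\[
m_i(t)=b_i+\sum_{j=1}^d\operatorname{Re}\big(a_{ij}e^{\ii t\theta_j}\big),\qquad b_i\in\mathbb R^P,\quad a_{ij}\in\mathbb C^P .
\]
Thus frequencies are measured per stride, and amplitudes may depend on the position $x$ in the block. We write $\overline a:=\max_{i,x}\sum_j|a_{ij}(x)|$ and $\underline a:=\min_j\max_{i,x}|a_{ij}(x)|$, and we assume $\underline a>0$.
\end{definition}

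\begin{definition}[Return distance]
For $\ell\ge1$, let
\[
\mu_\ell(\theta):=\min_{\alpha\ge0,\ \sum_s\alpha_s=1}\ \max_{1\le j\le d}\Big|1-\sum_{s=1}^\ell\alpha_se^{\ii s\theta_j}\Big| .
\]
This is nonincreasing in $\ell$. We put $\mu:=\mu_\nu(\theta)=\max\{\mu_L(\theta),\mu_W(\theta)\}$.
\end{definition}

\subsection{Limits of the statistical guarantees}

\paragraph{Our goal is to find the best possible form of two guarantees}
The first one \cite[Section 2.2]{DM} concerns the two fully observed submatrices of $\X_0$: the one without the last windows and the one without the last $F$ columns. It gives uniqueness of the admissible factorization, up to permutation, under two conditions.
\begin{itemize}
\item[$(\mathbb A_1)$] Both submatrices have a unique nonnegative factorization of inner dimension $K$, up to permutation and scaling.
\item[$(\mathbb A_2)$] The rows of each span an affine space of dimension $K-1$.
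\end{itemize}
The second one \cite[Section 2.3]{DM} is stated under $(\mathbb A_2)$ and a further geometric condition. It provides constants $\Delta,\Gamma>0$, depending on $\X_0$, such that every solution of mNMF with observation $\T(\X_0)+\E$, where $\E=\T(\E)$, satisfies
\begin{equation}\label{eq:R}\tag{$\mathbb R_{\Delta,\Gamma}$}
\sum_{k\le K}\min_{k'\le K}\|\H_0^{(k)}-\widehat\H^{(k')}\|_2^2\le\Gamma\|\E\|_F^2
\qquad\text{whenever }\|\E\|_F\le\Delta .
\end{equation}
Our lower bounds concern these conclusions. They therefore apply whichever hypotheses are used to derive them.

\paragraph{Contributions}
\begin{itemize}
\item \textbf{An obstruction} (Theorem~\ref{thm:lower}). Let $W>K$ and $L\ge2d$, and suppose that the $e^{\ii\theta_j}$ are not all eigenvalues of one $K\times K$ permutation matrix. Then every factorization of a sinusoidal family has tolerance at most $2\overline a\mu$, at an accuracy independent of $N,P,L,W$.
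\item \textbf{Matching examples} (Theorem~\ref{thm:upper}). For every $\theta$ and every $K\ge\max\{4,2d+1\}$, some family has tolerance of order at least $\mu$. Here $N$ and $P$ grow polynomially with $L$ and $W$. For small $\mu$, there are two such families that differ by $O(\mu)$ and have distant archetypes, so no estimator does better.
\item \textbf{The size of the threshold} (Proposition~\ref{prop:mu}). The return distance is $O(\nu^{-2/(d+1)})$ for all frequencies, has order $\nu^{-2/d}$ for badly approximable ones, and vanishes exactly when a full period fits in $\nu$ strides.
\item \textbf{The optimal constant} (Theorem~\ref{thm:frob}). For the same $K$, badly approximable frequencies, $L=W$, bounded $N$ and $P$, and $\Delta$ a small multiple of $\sqrt L$, the smallest $\Gamma$ achievable in \eqref{eq:R} has order $L^{4/d}$.
\end{itemize}

\paragraph{Comments on overlapping windows}
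Advancing the weights by one stride and delaying the archetypes by one stride leaves their product unchanged. Only the last window and the first block must be filled in. To preserve nonnegativity, we fill them with convex combinations of the other windows and blocks, and $\mu$ is the error of doing so. The main work is the converse: for suitable series, no other deformation is substantially cheaper than this shift.

\subsection{Notation}
We denote by $\|\cdot\|$ the Euclidean or operator norm, by $\|\cdot\|_{\max}$ the largest absolute entry, and by $\Sigma$ the probability simplex of $\mathbb R^K$, with vertices $e_k$. The $b$-th block of $P$ columns of $\H$ is $\H_b$. A \emph{selection matrix} is a $K\times K$ zero-one matrix with a single $1$ in each row. For a polynomial $\chi(z)=\sum_l\chi_lz^l$ we put $(\chi m)(t):=\sum_l\chi_l\,m(t+l)$.

Positive constants $c,C$ depend only on $K$, while $c_\theta,C_\theta$ may also depend on $\theta$. They may change from line to line. We call $\theta$ \emph{badly approximable} if $\max_j|e^{\ii s\theta_j}-1|\ge c_\theta s^{-1/d}$ for all $s\ge1$.

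\subsection{Related Works}

\paragraph{Uniqueness and robustness of NMF}
Conditions for uniqueness go back to Thomas \cite{Th}; see also \cite{La,KK}. Huang, Sidiropoulos and Swami \cite{HSS} proved uniqueness when both factors are sufficiently scattered. Our Lemma~\ref{lem:stable} is a quantitative version of their comparison with the second-order cone. Robustness is proved in \cite{JM} for archetypal analysis, which \cite{DM} builds on, and in \cite{BGS} for minimum-volume NMF under an enlarged scattering condition. These results concern unstructured matrices. We ask how well scattered the factors of a window matrix can be. We know of no earlier bound on this.

\paragraph{Sliding windows}
Keogh and Lin \cite{KL} observed that clustering overlapping windows returns centers that say little about the data. Id\'e \cite{Id} explained this through translation symmetry. Our obstruction uses the same symmetry, for a different model and at finite length. Forecasting by Hankel matrix completion, reviewed in \cite{GU}, needs no identification of the factors.

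\paragraph{Positive realizations}
Roots of unity are a classical constraint on undamped systems with a nonnegative transition matrix \cite{BF}. SMM imposes no such matrix, and the transition matrices of our examples have negative entries. Here roots of unity arise from the requirement that the archetypes be identifiable.

\section{Lower bounds for uniqueness and estimation}

\subsection{Uniqueness and the shift}

The first statement needs no model for the series and no assumption on the rank.

\begin{proposition}[Shifted factorization]\label{prop:shift}
Let $(\W,\H)$ be admissible, with $\|\W\H-\X_0\|_{\max}\le\varepsilon$. Let $\alpha\in\mathbb R^L$ and $\beta\in\mathbb R^W$ be probability vectors, and put
\[
e_+:=\sup_{i,t}\Big\|m_i(t)-\sum_{s=1}^L\alpha_sm_i(t-s)\Big\|_{\max},\qquad
e_-:=\sup_{i,t}\Big\|m_i(t)-\sum_{s=1}^W\beta_sm_i(t+s)\Big\|_{\max}.
\]
There is an admissible pair $(\W',\H')$ with the following properties.
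\begin{enumerate}
\item[(a)] $\|\W'\H'-\X_0\|_{\max}\le\varepsilon+e_++e_-$. If $\varepsilon=0$, the error is confined to the last windows and the first block of columns.
\item[(b)] Let $R$ be a selection matrix with characteristic polynomial $\chi$. For all $i$, $1\le t\le L$ and $1\le b\le W-K$,
\[
\|(\chi m_i)(t+b-1)\|_{\max}\le2^K\Big(\varepsilon+K\max_{b<b'\le b+K}\|\H_{b'}-R\H'_{b'}\|_{\max}\Big).
\]
\end{enumerate}
\end{proposition}

If the map encoded by $R$ has cycles of lengths $q_1,\dots,q_r$, then
\begin{equation}\label{eq:chi}
\chi(z)=z^{K-q_1-\dots-q_r}\prod_{l=1}^r(z^{q_l}-1),\qquad r\ge1 .
\end{equation}
So (b) says that the two sets of archetypes are far apart, unless seasonal differences of total order at most $K$ nearly annihilate the series.

\begin{corollary}[Periodic series]
Let $W>K$, and let all $m_i$ have period $q\le\nu$. Suppose that $\X_0$ has a unique admissible factorization up to permutation. Then there are $q_1+\dots+q_r=K$ such that each $m_i$ is a sum of sequences with periods $q_1,\dots,q_r$. In particular, $K\ge q$ if the frequency $2\pi/q$ occurs in some series.
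\end{corollary}

\begin{proof}
Take for $\alpha$ and $\beta$ the unit mass at $q$. Then $\W'\H'=\X_0$, so $\H=R\H'$ for a permutation $R$. By (b), $\chi m_i$ vanishes on a full period, hence everywhere. Each Fourier mode of $m_i$ thus corresponds to a root of \eqref{eq:chi}.
\end{proof}

\subsection{Robustness under partial observations}

\begin{assumption}\label{as:nonres}
The numbers $e^{\ii\theta_1},\dots,e^{\ii\theta_d}$ are not all eigenvalues of one $K\times K$ permutation matrix.
\end{assumption}

\begin{remark}
This holds as soon as one $\theta_j/2\pi$ is not a fraction with denominator at most $K$. For $K=2d+1$ it excludes only $\theta_j=2\pi j/K$. Indeed, the $K$ distinct numbers $1,e^{\pm\ii\theta_j}$ would be the whole spectrum, and a permutation with simple eigenvalue $1$ is a cycle.
\end{remark}

\begin{theorem}[Obstruction]\label{thm:lower}
Let Assumption~\ref{as:nonres} hold, with $W>K$ and $L\ge2d$. Let $\X_0=\W_0\H_0$ be any admissible factorization of the window matrix of a sinusoidal family. There is an admissible pair $(\W',\H')$ with
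\[
\|\W'\H'-\X_0\|_{\max}\le2\overline a\mu,\qquad \dist(\H',\H_0)\ge c_\theta\,\underline a .
\]
Moreover, if \eqref{eq:R} holds with $\Delta\ge\Delta_*:=2\overline a\mu\sqrt{NP(L+W)}$, then
\begin{equation}\label{eq:gamma}
\Gamma\Delta_*^2\ge c_\theta\,\underline a^2\,W .
\end{equation}
In particular, \eqref{eq:R} fails for all $\Delta,\Gamma$ when $\mu=0$.
\end{theorem}

\begin{proposition}[Size of the return distance]\label{prop:mu}
Let $\ell\ge1$.
\begin{enumerate}
\item[(a)] $\mu_\ell(\theta)=0$ if and only if $s\theta\in2\pi\mathbb Z^d$ for some $1\le s\le\ell$.
\item[(b)] $\mu_\ell(\theta)\le200\,\ell^{-2/(d+1)}$ for every $\theta$.
\item[(c)] $\sup_\theta\mu_\ell(\theta)$ is at least a constant, depending on $d$, times $\ell^{-2/(d+1)}$.
\item[(d)] If $\theta$ is badly approximable, then $c_\theta\ell^{-2/d}\le\mu_\ell(\theta)\le C_\theta\ell^{-2/d}$.
\end{enumerate}
\end{proposition}

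\section{Time series that attain the bounds}

\begin{theorem}[Matching examples]\label{thm:upper}
Let $K\ge\max\{4,2d+1\}$, and let $\theta$ and $L,W\ge2$ be arbitrary. There is a sinusoidal family with
\[
\overline a\le1,\qquad\underline a\ge a_0,\qquad N\le CL^{K-1},\qquad P\le CW^{K-1},
\]
where $a_0>0$ depends only on $K$, and an admissible factorization $\X_0=\W_0\H_0$ such that the following hold for every $F\le P$.
\begin{enumerate}
\item[(a)] If $(\W,\H)$ is admissible and $\varepsilon:=\|\T(\W\H-\X_0)\|_{\max}\le c$, then
\[
\mu\,\dist(\H,\H_0)\le C\varepsilon\qquad\text{and}\qquad\|\W\H-\X_0\|_{\max}\le C\varepsilon .
\]
\item[(b)] If $\mu_L(\theta)$ and $\mu_W(\theta)$ are positive, then $(\mathbb A_1)$ and $(\mathbb A_2)$ hold.
\end{enumerate}
If $0<\mu\le c_\theta$, there are two families with all these properties whose series differ by at most $4K\mu$ entrywise, and whose archetypes are at distance at least $c_\theta$.
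\end{theorem}

Given the observations of one of these two families, no estimator is accurate for both sets of archetypes. This remains true if it knows $\theta$ and $K$. Combining Theorems~\ref{thm:lower} and~\ref{thm:upper}(a) gives the threshold.

\begin{corollary}[Sharp threshold]\label{cor:sharp}
Let Assumption~\ref{as:nonres} hold, with $K\ge\max\{4,2d+1\}$, $W>K$ and $L\ge2d$. For $0<\delta\le c_\theta$,
\[
c\,\delta\,\mu_\nu(\theta)\ \le\ \sup\tau_\delta\ \le\ 2\,\mu_\nu(\theta).
\]
The supremum is over all $N,P$ and all admissible factorizations of sinusoidal families with $\overline a\le1$ and $\underline a\ge a_0$.
\end{corollary}

For badly approximable frequencies a bounded number of series suffices, and the result is also sharp in the norm used in \cite{DM}.

\begin{theorem}[Optimal constant]\label{thm:frob}
Let $\theta$ be badly approximable, $K\ge\max\{4,2d+1\}$, and $L=W\ge C_\theta$. There is a sinusoidal family with $N,P\le C_\theta$, $\overline a\le1$ and $\underline a\ge a_0$, and an admissible factorization for which \eqref{eq:R} holds with
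\[
\Delta=c\sqrt L,\qquad\Gamma=C_\theta L^{4/d}.
\]
Conversely, let $N$, $P$, $\overline a$ and $1/\underline a$ stay bounded as $L=W\to\infty$. If \eqref{eq:R} holds with $\liminf\Delta/\sqrt L>0$, then $\liminf\Gamma/L^{4/d}>0$.
\end{theorem}

\begin{remark}\label{rem:cycle}
Assumption~\ref{as:nonres} cannot be dropped. For $K=2d+1$ and $\theta_j=2\pi j/K$, one has $\mu=0$ once $\nu\ge K$. Yet some families have tolerance at least $c\delta$ for all $L,W$ and $\delta\le1$; see the end of Appendix~\ref{app:upper}.
\end{remark}

\subsubsection*{Limitations and Discussion}
Both $L$ and $W$ must grow for the threshold to vanish. There is no obstruction when the stride is itself a period of the series. The bound \eqref{eq:gamma} does not address noise ranges $\Delta<\Delta_*$, and our constructions leave out $K=3$. The penalized estimator mAMF of \cite{DM} is covered only through the last part of Theorem~\ref{thm:upper}; we do not claim that these examples satisfy the additional hypothesis used for it in \cite{DM}.

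\section{Discussion and Conclusion}

For sinusoidal series outside the permutation case, the noise that archetypes can tolerate is governed by the error of the best convex prediction of the series from its own past. Three consequences follow for SMM.
\begin{itemize}
\item \textbf{Interpretation.} On long quasi-periodic data with long windows, a small perturbation can produce quite different archetypes, even when $(\mathbb A_1)$ and $(\mathbb A_2)$ hold.
\item \textbf{Choice of stride.} The shift is harmless when it permutes the archetypes. For a seasonality of $q$ strides this requires $K\ge q$, which favors strides that are full periods.
\item \textbf{Forecasting.} The forecast error in Theorem~\ref{thm:upper}(a) does not involve $\mu$. A forecasting guarantee derived from archetype recovery thus loses a factor $1/\mu$ that is absent from the true error in these examples.
\end{itemize}
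It remains open whether bounded $N$ and $P$ suffice for every frequency vector, and what the threshold is for damped oscillations.

\appendix

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:shift}}

Let $w_{i,t}$ be the rows of $\W$. Define
\[
w'_{i,t}:=w_{i,t+1}\ \ (t<L),\qquad w'_{i,L}:=\sum_{s=1}^L\alpha_sw_{i,L+1-s},
\]
\[
\H'_b:=\H_{b-1}\ \ (b>1),\qquad \H'_1:=\sum_{s=1}^W\beta_s\H_s .
\]
This pair is admissible. Each $w'_{i,t}\H'_b$ is a convex combination of blocks of $\W\H$. With $\tau=t+b-1$, it equals the following, up to an error $\varepsilon$:
\[
\begin{array}{c|cc}
& b>1 & b=1\\ \hline
t<L & m_i(\tau) & \sum_s\beta_sm_i(\tau+s)\\[2pt]
t=L & \sum_s\alpha_sm_i(\tau-s) & \sum_{s,s'}\alpha_s\beta_{s'}m_i(\tau-s+s')
\end{array}
\]
The distances to $m_i(\tau)$ are at most $0$, $e_-$, $e_+$ and $e_++e_-$. This proves (a).

For (b), put $D_b:=\H_b-R\H'_b$, which equals $\H_b-R\H_{b-1}$ for $b\ge2$. Then
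\[
\H_{b+l}=R^l\H_b+\sum_{s=1}^lR^{l-s}D_{b+s}.
\]
Multiply by $\chi_l$ and sum over $0\le l\le K$. The first terms cancel because $\chi(R)=0$. The matrix $R$ does not increase $\|\cdot\|_{\max}$, and $\sum_l|\chi_l|\le2^K$ by \eqref{eq:chi}. Hence
\[
\Big\|\sum_l\chi_l\H_{b+l}\Big\|_{\max}\le2^KK\max_{b<b'\le b+K}\|D_{b'}\|_{\max}.
\]
Multiplying on the left by the probability vector $w_{i,t}$ gives (b). \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Apply Proposition~\ref{prop:shift} with $\varepsilon=0$ and with $\alpha,\beta$ attaining $\mu_L,\mu_W$. Then $e_+\le\overline a\mu_L$ and $e_-\le\overline a\mu_W$, which gives the first inequality.

Fix a selection matrix $R$. By \eqref{eq:chi}, $\chi(1)=0$, and the nonzero roots of $\chi$ are eigenvalues of one $K\times K$ permutation matrix. There are finitely many $R$, so Assumption~\ref{as:nonres} gives an index $j$ with $|\chi(e^{\ii\theta_j})|\ge c_\theta$. Choose $i,x$ with $|a_{ij}(x)|\ge\underline a$. We have
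\[
(\chi m_i)(t)=\sum_{j'}\operatorname{Re}\big(a_{ij'}\,\chi(e^{\ii\theta_{j'}})\,e^{\ii t\theta_{j'}}\big).
\]
The Vandermonde matrix of the $2d$ distinct nodes $e^{\pm\ii\theta_{j'}}$ is invertible. So among any $2d$ consecutive times there is one where $\|(\chi m_i)(t)\|_{\max}\ge c_\theta\underline a$. By Proposition~\ref{prop:shift}(b), every run of $K$ consecutive blocks among the blocks $2,\dots,W$ contains an entry of $\H_0-R\H'$ of size at least $c_\theta\underline a$.

Taking $R$ to be a permutation gives the second inequality. There are $\lfloor(W-1)/K\rfloor\ge W/(2K)$ disjoint runs, so also
\[
\min_R\|\H_0-R\H'\|_F^2\ge c_\theta\underline a^2W .
\]
The left side is the loss in \eqref{eq:R} for $\widehat\H=\H'$. Now take $\E:=\T(\W'\H'-\X_0)$. It has at most $NP(L+W)$ nonzero entries, so $\|\E\|_F\le\Delta_*$. The pair $(\W',\H')$ fits $\T(\X_0)+\E$ exactly and therefore solves mNMF. This proves \eqref{eq:gamma}. \qed

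\subsection{Proof of Proposition \ref{prop:mu}}

Part (a) holds because $1$ is an extreme point of the unit disc. For the rest, duality gives
\begin{equation}\label{eq:dual}
\mu_\ell(\theta)=\max_{\sum_j|a_j|\le1}\ \min_{1\le s\le\ell}\big(f_a(0)-f_a(s\theta)\big),\qquad
f_a(z):=\operatorname{Re}\sum_ja_je^{\ii z_j}.
\end{equation}

(b) Fix $a$, and let $M:=\lfloor\ell^{1/(d+1)}\rfloor$ and $g(z):=\sum_j\operatorname{Im}(a_j)z_j$. Cut $[0,2\pi)^d$ into $M^d$ equal cubes. Cut each cube into $M$ slabs on which $g$ varies by at most $2\pi/M^2$. Two of the $\ell+1$ points $0,\theta,\dots,\ell\theta$, reduced modulo $2\pi$, lie in one slab. Subtracting them gives $1\le s\le\ell$ with
\[
s\theta\equiv z,\qquad\|z\|_{\max}\le2\pi/M,\qquad|g(z)|\le2\pi/M^2 .
\]
By Taylor's formula, $|f_a(z)-f_a(0)|\le|g(z)|+\|z\|_{\max}^2/2\le27/M^2$. Since $M\ge\ell^{1/(d+1)}/2$, (b) follows from \eqref{eq:dual}.

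(c) We may assume $\ell$ large, by (a) and monotonicity. Take $\theta_1=1/\ell$ and, if $d\ge2$, a fixed badly approximable vector $(\theta_2,\dots,\theta_d)$. For $1\le s\le\ell$ and $d\ge2$,
\[
\sin(s\theta_1)+\sum_{j\ge2}(1-\cos s\theta_j)\ \ge\ \frac{s}{2\ell}+c's^{-2/(d-1)}\ \ge\ c''\ell^{-2/(d+1)} .
\]
The last step follows by comparing $s$ with $\ell^{(d-1)/(d+1)}$. For $d=1$, the first term alone suffices. The left side is $f_a(0)-f_a(s\theta)$ with $a=(\ii,1,\dots,1)$, so \eqref{eq:dual} applies after division by $d$.

(d) For the lower bound take $a_j=1/d$ in \eqref{eq:dual}. For the upper bound we use the transference theorem \cite[Chapter V]{Ca}: if $\theta$ is badly approximable, then
\begin{equation}\label{eq:dense}
\text{the points }\theta,2\theta,\dots,\ell\theta\text{ are }C_\theta\ell^{-1/d}\text{-dense in }(\mathbb R/2\pi\mathbb Z)^d .
\end{equation}
The gradient of $f_a$ vanishes at its maximum. Hence some $s\le\ell$ has $f_a(s\theta)\ge\max f_a-C_\theta\ell^{-2/d}$, and $\max f_a\ge f_a(0)$. \qed

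\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We use the orthogonal matrix $A$, the projections $P_j$, the notion of margin, and the lemmas of Appendix~\ref{app:lemmas}.

\paragraph{Step 1: The series}
Let $\mathcal V$ be given by Lemma~\ref{lem:margin} for $A$ and $\ell=W$. Let $\mathcal U$ be given by the same lemma for $A^\top$ and $\ell=L$. Add to both sets the $K$ columns of
\[
G:=\frac{1}{K-1}I+\frac{K-2}{K-1}\cdot\frac{\one\one^\top}{K}.
\]
These columns have sum $1$ and squared norm $1/(K-1)$, and $A$ preserves both properties. Every vector with these properties is nonnegative, by Cauchy--Schwarz. So the added orbits stay in $\Sigma$.

Index the series by $u\in\mathcal U$ and the positions in a block by $v\in\mathcal V$. Set
\[
m_u(t):=\big(u^\top A^{t+1}v\big)_{v\in\mathcal V}.
\]
Then $\X_0=\W_0\H_0$, where $\W_0$ has rows $u^\top A^t$ for $1\le t\le L$, and $\H_0$ has columns $A^bv$ for $1\le b\le W$. This factorization is admissible. The amplitude at frequency $\theta_j$ is $\|P_ju\|\,\|P_jv\|$. These amplitudes sum to at most $\|u\|\|v\|\le1$, and they are bounded below when $u,v$ are columns of $G$.

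\paragraph{Step 2: Stability and uniqueness}
Let $\mathcal I$ consist of the first $L-1$ windows of the added series. Let $\mathcal J$ consist of the added positions in the first $W-1$ blocks. All entries in these rows and columns are observed. Since $G$ commutes with $A$, the matrices $U,V$ of Lemma~\ref{lem:stable} satisfy $U^\top U=VV^\top=G^2/K$. The rows of $\W_0$ have margin $c\mu_L$, and the columns of $\H_0$ have margin $c\mu_W$. Lemma~\ref{lem:stable} gives (a).

After the last windows are removed, the rows of $\W_0$ still have margin $0$, by the last sentence of Lemma~\ref{lem:margin}. The same holds for the columns of $\H_0$ after the last $F$ are removed. In each case the other factor keeps its positive margin. So Lemma~\ref{lem:stable} with $\varepsilon=0$ gives $(\mathbb A_1)$. Both submatrices contain the rank-$K$ block indexed by $\mathcal I\times\mathcal J$, which gives $(\mathbb A_2)$.

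\paragraph{Step 3: Two nearby families}
Put $\eta:=K\mu\le1$ and $S:=(1-\eta)I+\eta\one\one^\top/K$. The matrix $S$ commutes with $A$. Build two families as in Step 1, each with two groups of series and two groups of positions:
\[
\begin{array}{c|cc}
&\text{series}&\text{positions}\\ \hline
+& u^\top,\quad u^\top AS & v,\quad SA^{-1}v\\
-& u^\top A^{-1}S,\quad u^\top & SAv,\quad v
\end{array}
\qquad(u\in\mathcal U,\ v\in\mathcal V).
\]
We check that both factorizations are admissible. Since $A$ is normal, optimal weights $\alpha$ give $\|I-\sum_{s\le L}\alpha_sA^{\pm s}\|=\mu_L$. Hence the vectors $u^\top A^t$ with $t=0$ and $t=L+1$ have entries at least $-\mu$. The same holds for $A^bv$ with $b=0$ and $b=W+1$. Multiplication by $S$ makes these entries nonnegative.

Each family contains the one from Step 1. Adding vectors preserves margins, so Step 2 applies to both. If $S$ is replaced by $I$, the two families have identical series. As $\|I-S\|=\eta$, the actual series differ by at most $4\eta$.

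Finally, consider the added positions of the first group in the first block. There the archetype matrices are $AG$ and $SA^2G$. Their distance is at least $c\min_\Pi\|I-\Pi A\|-C\eta$. The matrix $A$ is not a permutation: $Ae_k=e_l$ implies $\|P_1e_k\|=\|P_1e_l\|$, so $k=l$ by \eqref{eq:generic}, whereas $A\ne I$. The distance is therefore at least $c_\theta$ when $\mu$ is small enough. \qed

\medskip
For Remark~\ref{rem:cycle}, take for $A$ a cyclic permutation and for $\mathcal U,\mathcal V$ the vertices of $\Sigma$ and the columns of $G$. These sets have margin $1/2$. Indeed, if $z\in\Sigma$ has largest coordinate $z_k$, then $1-\|z\|^2\ge1-z_k\ge\|z-e_k\|/2$. Lemma~\ref{lem:stable} applies as in Step 2.

\subsection{Proof of Theorem \ref{thm:frob}}

Repeat Step 1 above with Lemma~\ref{lem:few} in place of Lemma~\ref{lem:margin}. Then $N,P\le C_\theta$, and both margins are at least $c_\theta L^{-2/d}$. A solution of mNMF fits the observation at least as well as $(\W_0,\H_0)$ does, so
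\[
\|\T(\widehat\W\widehat\H-\X_0)\|_F\le2\|\E\|_F .
\]
Since $|\mathcal I|=|\mathcal J|=K(L-1)$, Lemma~\ref{lem:stable} applies with $\varepsilon=C\|\E\|_F/\sqrt L$, provided $\|\E\|_F\le c\sqrt L$. It gives
\[
\dist(\widehat\H,\H_0)\le C_\theta L^{2/d-1/2}\|\E\|_F .
\]
The matrix $\H_0$ has $KLP\le C_\theta L$ entries, which proves the first claim.

For the converse, Assumption~\ref{as:nonres} holds by Proposition~\ref{prop:mu}(a,d), since otherwise $\theta$ would have finite order. By Proposition~\ref{prop:mu}(d), $\Delta_*=O(L^{1/2-2/d})$. So $\Delta\ge\Delta_*$ for large $L$, and \eqref{eq:gamma} concludes. \qed

\section{Propositions and Lemmas}\label{app:lemmas}

\subsection{Stability from a margin}

\begin{definition}[Margin]
A set of vectors in $\Sigma$ has \emph{margin} $\kappa\in[0,1]$ if the following holds. Every $z$ with $\one^\top z=1$ that has nonnegative inner product with all vectors of the set satisfies
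\[
\kappa\min_k\|z-e_k\|\le1-\|z\|^2 .
\]
\end{definition}

Margin $0$ means $\|z\|\le1$. It implies $\|z\|\le\one^\top z$ on the whole dual cone of the set. To see this, apply the definition to $z+s\one$, normalized, for $s\ge0$ with $\one^\top z+sK>0$. This excludes every nonzero $z$ in the cone with $\one^\top z\le0$, and the other cases follow by homogeneity.

\begin{lemma}\label{lem:stable}
Let the rows of $\W_0$ and the columns of $\H_0$ lie in $\Sigma$, with margins $\kappa_1$ and $\kappa_2$. Put $\kappa:=\max\{\kappa_1,\kappa_2\}$. Let $\mathcal I,\mathcal J$ be sets of rows and columns such that
\[
U:=(\W_0)_{\mathcal I}/\sqrt{|\mathcal I|},\qquad V:=(\H_0)_{\mathcal J}/\sqrt{|\mathcal J|}
\]
have $K$-th singular values at least $\sigma>0$. Let $\W,\H\ge0$ have inner dimension $K$. Suppose that $\W\H-\W_0\H_0$ has root mean square at most $\varepsilon\le c$ over $\mathcal J$ in every row, and over $\mathcal I$ in every column.

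Then $\|\W\H-\W_0\H_0\|_{\max}\le C\varepsilon$. Moreover, there are a permutation $\Pi$ and a positive diagonal matrix $D$ with
\[
\kappa\|D^{-1}\H-\Pi\H_0\|_{\max}\le C\varepsilon,\qquad\kappa\|\W D-\W_0\Pi^{-1}\|_{\max}\le C\varepsilon .
\]
If $\W\one=\one$, one may take $D=I$. Here $c,C$ depend on $K$ and $\sigma$.
\end{lemma}

\begin{proof}
\emph{Step 1: A change of basis.} Define $U',V'$ from $\W,\H$ as $U,V$ were defined from $\W_0,\H_0$. Then $\|U'V'-UV\|\le\varepsilon$, so $U'V'$ has $K$-th singular value at least $\sigma^2/2$. Rescale $(\W,\H)$ so that the rows of $V'$ have norm $1$. By nonnegativity, each row $w$ of $\W$ satisfies $w_k\le\|wV'\|\le1+\varepsilon$. Thus $U'$ and $V'$ are bounded, and their $K$-th singular values are bounded below.

Let $Q:=VV'^{\dagger}$, where $\dagger$ is the pseudo-inverse. The hypothesis on rows gives $\W=\W_0Q+O(\varepsilon)$ entrywise. Hence $U'=UQ+O(\varepsilon)$, so both $Q$ and $Q^{-1}$ are bounded. For corresponding columns $h,h_0$ of $\H,\H_0$, the hypothesis on columns gives $U'h=Uh_0+O(\varepsilon)$. So $h$ is bounded, and
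\begin{equation}\label{eq:Q}
\W=\W_0Q+O(\varepsilon),\qquad\H=Q^{-1}\H_0+O(\varepsilon)
\end{equation}
entrywise. Multiplying the two relations proves the first claim.

\emph{Step 2: The margin.} Let $q_k$ be the columns of $Q$, and $r_k^\top$ the rows of $Q^{-1}$. By \eqref{eq:Q}, the vector $q_k+C\varepsilon\one$ lies in the dual cone of the rows of $\W_0$. Likewise $r_k+C\varepsilon\one$ lies in that of the columns of $\H_0$. Therefore
\[
\|q_k\|\le\one^\top q_k+O(\varepsilon),\qquad\|r_k\|\le\one^\top r_k+O(\varepsilon).
\]
In particular $\one^\top r_k\ge c$. Rescale once more, by bounded factors, so that $\one^\top r_k=1$. This preserves all the estimates above and gives $Q\one=\one$.

Since $r_k^\top q_k=1$ and $\|r_k\|\le1+O(\varepsilon)$, we get $\|q_k\|\ge1-O(\varepsilon)$. Hence $\one^\top q_k\ge1-O(\varepsilon)$. But $\sum_k\one^\top q_k=K$. It follows that $\one^\top q_k$, $\|q_k\|$ and $\|r_k\|$ all equal $1+O(\varepsilon)$.

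We may assume $\kappa>0$. By the definition of margin, either every $q_k$ or every $r_k$ is within $C\varepsilon/\kappa$ of a vertex of $\Sigma$. If $\varepsilon/\kappa$ is small, these vertices are distinct, because $Q$ and $Q^{-1}$ are bounded. Then $Q^{-1}=\Pi+O(\varepsilon/\kappa)$ and $Q=\Pi^{-1}+O(\varepsilon/\kappa)$ for a permutation $\Pi$. If $\varepsilon/\kappa$ is not small, these estimates are trivial. Substitute them in \eqref{eq:Q}.

\emph{Step 3: The scaling.} Let $D$ be the total rescaling, and suppose that the original weights had row sums $1$. The rescaled $U'$ satisfies $U'D^{-1}\one=U\one$ and $U'\one=UQ\one+O(\varepsilon)=U\one+O(\varepsilon)$. Hence $D=I+O(\varepsilon)$.
\end{proof}

\subsection{Orbits with a large margin}

Let $K\ge\max\{4,2d+1\}$. Fix mutually orthogonal planes $E_1,\dots,E_d$ in $\one^\perp$, independently of $\theta$, whose orthogonal projections $P_j$ satisfy
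\begin{equation}\label{eq:generic}
P_je_k\ne0\ \text{ for all }j,k,\qquad\|P_1e_1\|,\dots,\|P_1e_K\|\ \text{ are distinct}.
\end{equation}
A generic rotation of any such system of planes will do. Indeed, each condition fails only on the zero set of an analytic function on the connected group $SO(\one^\perp)$, and none of these functions vanishes identically. For the second condition, $\dim\one^\perp\ge3$ allows a plane orthogonal to $e_l$ but not to $e_k$.

Let $A$ rotate each $E_j$ by $\theta_j$ and fix the orthogonal complement of these planes. Then $A$ is orthogonal and $A\one=\one$. The next two lemmas hold equally for $A^\top$.

\begin{lemma}\label{lem:margin}
For $\ell\ge2$, let $\mathcal V$ be the set of vertices of the polytope
\[
\mathcal Q:=\{v:\ A^sv\in\Sigma\text{ for }1\le s\le\ell\}.
\]
Then $|\mathcal V|\le(K\ell)^{K-1}$, and $\{A^tv:v\in\mathcal V,\ 1\le t\le\ell\}$ has margin $c\mu_\ell(\theta)$. The subset with $t=1$ has margin $0$.
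\end{lemma}

\begin{proof}
The polytope has dimension $K-1$ and at most $K\ell$ facets, which bounds $|\mathcal V|$.

\emph{Step 1: Duality.} Write $B:=A^{-1}$. Let $\one^\top z=1$, and suppose that $\langle z,A^tv\rangle\ge0$ for all $v\in\mathcal V$. The cone over $\mathcal Q$ is defined by the inequalities $\langle B^se_k,v\rangle\ge0$. By Farkas' lemma,
\[
B^tz=\sum_{s=1}^\ell\sum_{k=1}^K\pi^t_{s,k}\,B^se_k,\qquad\pi^t\ge0 .
\]
Taking the inner product with $\one$ shows that $\pi^t$ has total mass $1$. The $B^se_k$ are unit vectors, so
\begin{equation}\label{eq:var}
\gamma:=1-\|z\|^2=\sum_{s,k}\pi^t_{s,k}\|B^se_k-B^tz\|^2\ge0 .
\end{equation}
The case $t=1$ gives the last claim. From now on, assume the hypothesis for every $1\le t\le\ell$.

\emph{Step 2: Reduction to one vertex.} Let $e$ be a vertex of $\Sigma$ for which $\|P_1e\|$ is closest to $\|P_1z\|$. By \eqref{eq:generic}, $\|B^se_k-B^tz\|\ge c$ whenever $e_k\ne e$. By \eqref{eq:var}, these terms have total weight $O(\gamma)$. Moving their weight to $e$ gives probability vectors $p^t$ with
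\begin{equation}\label{eq:one}
B^tz=\sum_{s=1}^\ell p^t_s\,B^se+O(\gamma),\qquad1\le t\le\ell .
\end{equation}
Put $\beta:=p^1_1$. The case $t=1$ gives
\begin{equation}\label{eq:close}
\|z-e\|\le2(1-\beta)+O(\gamma).
\end{equation}

Identify $E_j$ with $\mathbb C$ so that $B$ acts by $\lambda_j=e^{-\ii\theta_j}$. Define $\zeta\in\mathbb C^d$ by $P_jz=\zeta_jP_je$. Products in $\mathbb C^d$ are taken coordinatewise. Let $\mathcal K:=\conv\{\lambda,\dots,\lambda^\ell\}$, whose distance to $\one\in\mathbb C^d$ in the maximum norm is $\mu_\ell$. By \eqref{eq:one} and \eqref{eq:generic},
\begin{equation}\label{eq:zeta}
\lambda^t\zeta=\sum_sp^t_s\lambda^s+O(\gamma),\qquad\text{and hence}\qquad\zeta\mathcal K\subseteq\mathcal K+O(\gamma).
\end{equation}
We also have $|\zeta_j|^2=1+O(\gamma)$. Indeed, put $\tilde z:=\sum_sp^1_sB^{s-1}e$ and $\tilde\zeta:=\sum_sp^1_s\lambda^{s-1}$. Then $z=\tilde z+O(\gamma)$, $\zeta=\tilde\zeta+O(\gamma)$, and
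\[
\sum_j(1-|\tilde\zeta_j|^2)\|P_je\|^2=1-\|\tilde z\|^2=O(\gamma),
\]
where every summand is nonnegative.

\emph{Step 3: The two ends of the orbit.} Use \eqref{eq:zeta} with $t=1$, and its complex conjugate with $t=\ell$. With $\beta':=p^\ell_\ell$, we get $\xi,\xi'\in\mathcal K$ such that
\[
\zeta=\beta\one+(1-\beta)\xi+O(\gamma),\qquad\bar\zeta=\beta'\one+(1-\beta')\xi'+O(\gamma).
\]
Multiply the second relation by $\zeta$. By \eqref{eq:zeta}, $\zeta\xi'=\xi''+O(\gamma)$ for some $\xi''\in\mathcal K$. Therefore
\[
\one=\beta\beta'\one+\beta'(1-\beta)\xi+(1-\beta')\xi''+O(\gamma).
\]
The coefficients of $\xi$ and $\xi''$ add up to $1-\beta\beta'$. By convexity of $\mathcal K$, this gives $(1-\beta\beta')\mu_\ell\le C\gamma$. Since $1-\beta\le1-\beta\beta'$ and $\mu_\ell\le2$, \eqref{eq:close} yields $\mu_\ell\|z-e\|\le C\gamma$.
\end{proof}

\begin{lemma}\label{lem:few}
Let $\theta$ be badly approximable and $\ell\ge C_\theta$. There is a set $\mathcal V$ of at most $C_\theta$ vectors such that $\{A^tv:v\in\mathcal V,\ 1\le t\le\ell\}$ lies in $\Sigma$ and has margin $c_\theta\ell^{-2/d}$.
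\end{lemma}

\begin{proof}
Use coordinates $x,y\in\one^\perp$ given by
\[
v=\frac{\one}{K}-\frac{x}{\sqrt{K(K-1)}},\qquad z=\frac{\one}{K}+\sqrt{\frac{K-1}{K}}\;y .
\]
Then $K\langle v,z\rangle=1-\langle x,y\rangle$, and $z=e_k$ corresponds to a unit vector $y=p_k$. Call $x$ \emph{good} if $\langle x,p_k\rangle\le1$ for all $k$, that is, if $v\in\Sigma$. A \emph{segment} is a set $\{A^tx:1\le t\le\ell\}$. We need boundedly many segments of good points such that every $y$ with $\langle x,y\rangle\le1$ on all of them satisfies
\begin{equation}\label{eq:goal}
1-\|y\|^2\ge c_\theta\ell^{-2/d}\min_k\|y-p_k\| .
\end{equation}

Let $\mathbb G$ be the torus of independent rotations of the planes $E_j$. Take $\rho:=c_\theta\ell^{-1/d}$ so small that $\|A^sp_k-p_k\|>4\rho$ for all $1\le s\le\ell$ and all $k$. This is possible by \eqref{eq:generic} and bad approximability. By \eqref{eq:dense}, every $g\in\mathbb G$ is within $C_1\rho$ of some $A^t$ with $1\le t\le\ell$. Constants below depend on $\theta$ and $K$.

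\emph{Step 1: Removing bad points.} Let $\|x\|\le1+\rho^2$. If $A^tx$ is not good, it lies within $2\rho$ of some $p_k$. Two such times $t\ne t'$ have the same $k$ for small $\rho$, by \eqref{eq:generic}. Hence $|t-t'|>\ell$. So the segment of $x$ has at most one bad point. If it has one, its good points are covered by the $\ell$ iterates before that point and the $\ell$ iterates after it. These are two segments of good points. We may therefore impose $\langle x,y\rangle\le1$ at all good points of any bounded number of segments of norm at most $1+\rho^2$.

\emph{Step 2: Localizing $y$.} Let $\mathcal O:=\bigcup_k\mathbb Gp_k$, and let $P_0:=I-\sum_jP_j$. The polar of $\conv\mathcal O$ in $\one^\perp$ is the bounded set defined by
\[
\langle P_0x,P_0p_k\rangle+\sum_j\|P_jx\|\,\|P_jp_k\|\le1,\qquad1\le k\le K .
\]
These inequalities define a polytope in the variables $(P_0x,\|P_1x\|,\dots,\|P_dx\|)$. So the polar is the convex hull of finitely many $\mathbb G$-orbits, all consisting of good points. Include one segment from each.

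As in Proposition~\ref{prop:mu}(d), the maximum of $\langle x,y\rangle$ over such an orbit exceeds the maximum over its segment by at most $C\rho^2\|y\|$. Hence $y\in(1+C\rho^2\|y\|)\conv\mathcal O$, and in particular $\|y\|\le1+C\rho^2$. If $\|y\|^2\le1-\rho^2$, then \eqref{eq:goal} holds. Otherwise, the variance identity used in \eqref{eq:var} shows that $u:=y/\|y\|$ is within $C_2\rho$ of $\mathcal O$.

\emph{Step 3: Directions away from the $p_k$.} Put $r:=\rho/K$. Let $\mathcal N$ be an $r/4$-net, of bounded size, of the unit vectors within $(C_1+C_2)\rho$ of some $p_k$. Apply Step 1 to the segments of $(1+r^2/8)\mathcal N$.

There is a unit vector $u'\in A^t\mathcal N$, with $1\le t\le\ell$, such that $\|u-u'\|\le r/4$. Suppose that $\|u-p_k\|\ge r$ for all $k$, and let $x:=(1+r^2/8)u'$. Then
\[
\langle x,p_k\rangle\le\Big(1+\frac{r^2}{8}\Big)\Big(1-\frac{9r^2}{32}\Big)\le1,\qquad
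\langle x,u\rangle\ge\Big(1+\frac{r^2}{8}\Big)\Big(1-\frac{r^2}{32}\Big)\ge1+\frac{r^2}{16}.
\]
So $x$ is good, and $\langle x,y\rangle\le1$ gives $\|y\|\le(1+r^2/16)^{-1}$. This implies \eqref{eq:goal}.

\emph{Step 4: Directions near some $p_k$.} For each $k$, apply Step 1 to segments through the points $p_k\pm\rho f$, where $f$ runs over an orthonormal basis of $\one^\perp\cap p_k^\perp$. These points are good for small $\rho$.

Suppose that $\delta:=\|u-p_k\|<r$. The component of $u$ orthogonal to $p_k$ has norm at least $0.9\,\delta$. So one of these points $x$ satisfies
\[
\langle x,u\rangle\ge1-\frac{\delta^2}{2}+\frac{0.9\,\rho\delta}{\sqrt K}\ge1+\frac{\rho\delta}{2\sqrt K}.
\]
Thus $1-\|y\|\ge c\rho\delta$, and $\|y-p_k\|\le(1-\|y\|)+\delta\le C(1-\|y\|)/\rho$. This implies \eqref{eq:goal} in the remaining case.
\end{proof}

\end{document}
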